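# Simultaneous Orthogonal Matching Pursuit With Negative Weights: Sharp Threshold and Removal of the SNR Wall

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous orthogonal matching pursuit with noise stabilization (SOMP-NS) attaches a nonnegative weight to each measurement vector. This paper asks whether a negative weight can ever be useful, and shows that it can be indispensable.

For a random dictionary and many measurement vectors of low signal-to-noise ratio (SNR), we locate the phase transition of SOMP-NS, with its exact constant, as a function of the weights. The optimal weights follow in closed form. Below an SNR of order $\sqrt{s\log n}/m$, where $s$ is the support size and the dictionary is $m\times n$, every nonnegative weighting fails, however many measurement vectors are available. When the noise levels differ, negative weights on the noisiest vectors remove this wall. The number of vectors then required is within a constant factor of the information-theoretic minimum.

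## 1 Introduction

In a multiple measurement vector (MMV) problem, $K$ sparse signals with a common support are observed through one matrix. Simultaneous orthogonal matching pursuit (SOMP) [3] estimates the support greedily, by repeatedly selecting the atom most correlated with the $K$ residuals.

When the measurement vectors come from sensors of unequal quality, they should not count equally. Determe, Louveaux, Jacques and Horlin [1] therefore introduced SOMP-NS, which multiplies the $k$-th absolute correlation by a weight $q_k\ge0$. From a conjectured error bound they derived the rule $q_k=1/\sigma_k^2$, where $\sigma_k^2$ is the $k$-th noise variance.

### 1.1 Motivation & objective

The constraint $q_k\ge 0$ looks harmless. Every sensor observes the signal, so a large correlation seems to be evidence in favor of an atom.

However, once some atoms have been projected out, the remaining ones have unequal lengths. A longer atom collects more noise on all the sensors at once, and averaging over sensors does not reduce this effect. A poor sensor mostly measures that length, so subtracting its correlation could cancel the effect. Our objective is to determine when this pays off.

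### 1.2 Detailed contribution

Let $\mu_X$ be the modulus of the nonzero coefficients, $\gamma_k=\mu_X^2/\sigma_k^2$ the SNR of sensor $k$, and $u_k=q_k\sigma_k$. Under the assumptions of Section 2, the weights act through the single number

$$
D=\frac{\sum_k u_k\gamma_k}{\sqrt{2(\pi-2)\sum_k u_k^2+\frac{2s}{m^2}\big(\sum_k u_k\big)^2}}. \tag{1}
$$

1. **Threshold (Theorems 1 and 2).** SOMP-NS succeeds when $D$ exceeds $\sqrt{2\log n}+\sqrt{2\log s}$. For independent signs and $\sum_k\gamma_k^2=O(\log n)$, it fails below that value. This is the scale at which recovery first becomes possible.
2. **Optimal weights (Theorem 3).** They are $q_k=(\gamma_k-\ell)/\sigma_k$ for an explicit level $\ell$. For moderate $K$ they behave like $\sigma_k^{-3}$. For large $K$ and unequal noise levels, some are negative.
3. **SNR wall (Theorem 4).** Nonnegative weights cannot work below an SNR of order $\sqrt{s\log n}/m$, whatever $K$ is. For $s=n^{o(1)}$ the wall is exactly $(2+o(1))\sqrt{s\log n}/m$. Signed weights work arbitrarily far below it.

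### 1.3 Related work

The closest work is [2], by the authors of [1]. It identifies the unequal lengths of the projected atoms as a reason why noiseless success need not imply success as $K\to\infty$. It also gives a sufficient condition for recovery that contains an SNR floor. The mechanism studied here is thus due to [2]. To our knowledge, the location of the wall, the sharp threshold and the use of negative weights are new.

Gribonval et al. [4] analyze SOMP with random coefficients. Zhang and Kim [5] give coherence-based guarantees for its $\ell_2$ version. They need row norms above twice the spectral norm of the noise, which excludes vanishing SNR. Kim, Lee and Ye [8] give large-system sufficient conditions for a subspace variant.

For Gaussian matrices and $K=1$, we borrow two ideas. The first is the restriction of the algorithm to the true support, used by Tropp and Gilbert [6]. The second is the control of all iterations by one maximal inequality, used by Fletcher and Rangan [7]. The expression $\sqrt{2\log n}+\sqrt{2\log s}$ is familiar from the Gaussian sequence model [9].

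The term "SNR wall" and the idea of calibrating the noise come from Tandra and Sahai [10], where the wall is caused by uncertain noise levels. Here the levels are known and the algorithm itself creates the wall. Deflection criteria similar to (1) are used in cooperative sensing [11]. Weights more aggressive than the inverse variance also arise in heteroscedastic PCA [12]. Order-recursive pursuits [13] renormalize the projected atoms, whereas we keep the decision metric of SOMP-NS.

### 1.4 Outline

Section 2 gives the model and Section 3 the tools. Section 4 analyzes the decision metric, and Section 5 derives the threshold. Section 6 treats the optimal weights and the wall.

### 1.5 Conventions

All parameters may depend on $n$, limits are taken as $n\to\infty$, and $L:=\log n$. We write $a\ll b$ for $a=o(b)$, and $c:=\sqrt{2/\pi}$. The norm $\|\cdot\|$ is Euclidean or spectral. The symbols $G,G_1,G_2,\dots$ denote independent standard normal variables. The orthogonal projector onto the span of the atoms indexed by $T$ is $P_T$.

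An event holds *with high probability* (w.h.p.) if its probability tends to 1. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. Polynomially many w.o.p. events with uniform bounds hold simultaneously w.o.p. A probabilistic statement with an error $o(x)$ means that it holds with an error at most $\delta x$, for every fixed $\delta>0$. The margin $\epsilon\in(0,1)$ is fixed.

## 2 Signal model

### 2.1 Measurements

We use the model simulated in [1]:

$$
y_k=\mu_X\Phi_S\,\omega_k+\sigma_k g_k,\qquad 1\le k\le K .
$$

The support $S\subset[n]$ has size $s$. The atoms are $\phi_j=a_j/\|a_j\|$. The vectors $a_j$ and $g_k$ are independent and standard Gaussian in $\mathbb R^m$. We set

$$
\tilde y_k:=y_k/\sigma_k=\sqrt{\gamma_k}\,\Phi_S\omega_k+g_k .
$$

The sign vectors $\omega_k\in\{-1,1\}^S$ are arbitrary and fixed, and all estimates are uniform in them. Where stated, they are instead uniform and independent of everything else. We call this case *independent signs*; it is sign pattern 2 of [1].

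Throughout, for a fixed $\alpha<1$,

$$
L\ll s\le n^{\alpha},\qquad m\gg sL,\qquad \gamma_{\max}:=\max_k\gamma_k\to0 . \tag{2}
$$

No upper bound is imposed on $K$.

### 2.2 SOMP-NS with real weights

Let $q\in\mathbb R^K\setminus\{0\}$ be deterministic. Starting from $T=\emptyset$, the algorithm adds to $T$ the index $j\notin T$ that maximizes

$$
\Lambda_j(T):=\sum_k q_k\,|\langle\phi_j,(I-P_T)y_k\rangle|=\sum_k u_k\,|\langle (I-P_T)\phi_j,\tilde y_k\rangle| .
$$

Ties go to the smallest index. The algorithm *succeeds* if $T=S$ after $s$ iterations. For $q\ge0$ it is the algorithm of [1].

Define $U:=\sum_ku_k$, $\kappa:=cU/(2m)$, and

$$
A:=\frac c2\sum_ku_k\gamma_k,\qquad N:=\sqrt{1-c^2}\,\|u\|,\qquad B:=\sqrt{2s}\,|\kappa|,\qquad V:=\sqrt{N^2+B^2}.
$$

Then $D=A/V$. The quantity $A$ is the advantage of a correct atom, $N$ measures the noise, and $B$ measures the effect of unequal lengths. Errors will be compared with

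$$
\Omega:=|A|+V\sqrt L .
$$

The weights are *regular* if

$$
\|u\|_\infty\ll V/\sqrt L\qquad\text{and}\qquad \bar A:=\sum_k|u_k|\gamma_k=O(\Omega). \tag{3}
$$

The first condition says that no sensor dominates. The second is automatic if $q\ge0$. By the Cauchy–Schwarz inequality, it is also automatic if $\sum_k\gamma_k^2=O(L)$.

## 3 Technical background

### 3.1 Concentration

If $f$ is $\lambda$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P[f(g)-\mathbb Ef(g)\ge x]\le e^{-x^2/(2\lambda^2)}$ [14, Theorem 8.40]. The singular values of an $m\times s$ standard Gaussian matrix lie within $2\sqrt s$ of $\sqrt m$, except with probability at most $2e^{-s/2}$ [14, Theorem 9.26].

The function $\log\mathbb Ee^{\tau(G^2-1)}=-\tau-\frac12\log(1-2\tau)$ is $(1+o(1))\tau^2$ near 0, and is at most $2\tau^2$ for $|\tau|\le\frac14$. We call $W_t=\sum_{i\le t}(G_i^2-1)$ a *chi-square walk*. Doob's inequality gives

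$$
\mathbb P\Big[\max_{t\le d}|W_t|\ge x\Big]\le2\exp\big(-\tfrac18\min(x^2/d,\,x)\big). \tag{4}
$$

Let $\phi$ be uniform on the unit sphere of $\mathbb R^m$ and let $w$ be a unit vector. The even moments of $\sqrt m\langle w,\phi\rangle$ are at most those of $G$. For a fixed nonzero matrix $H\succeq0$, diagonalization and convexity give $\mathbb E\exp\big(m\,\phi^{\mathrm T}H\phi/(4\operatorname{tr}H)\big)\le\sqrt2$.

Put $\eta:=\sqrt{sL/m}\to0$. Since $m\eta/s=L/\eta\gg L$,

$$
\phi^{\mathrm T}H\phi\le\frac{\eta}{s}\operatorname{tr}H\quad\text{w.o.p.} \tag{5}
$$

### 3.2 Folded normal variables

The function $h(x):=\mathbb E|x+G|-c$ is even, vanishes at 0, and satisfies $h''(x)=ce^{-x^2/2}$. Hence

$$
|h(x)-h(y)|\le\tfrac c2|x^2-y^2|,\qquad h(x)=\tfrac c2x^2\,(1+O(x^2)). \tag{6}
$$

The variance of $|x+G|$ is at most $1-c^2+x^2$, and its centered version is subgaussian uniformly in $x$. A Taylor expansion gives, for $|\tau|\le1$ and uniformly in $x$,

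$$
\log\mathbb E\,e^{\tau(|x+G|-\mathbb E|x+G|)}\le\tfrac{\tau^2}{2}\big(1-c^2+x^2+O(|\tau|)\big). \tag{7}
$$

Let $\mathsf v(\tau)$ be the second derivative of $\log\mathbb Ee^{\tau|G|}$. It equals $1-\mathsf r'(-\tau)$, where $\mathsf r$ is the hazard rate of $G$. Sampford [15] proved that $0<\mathsf r'<1$ and $\mathsf r''>0$. Thus $\mathsf v$ is increasing and smaller than 1, with $\mathsf v(0)=1-c^2$.

### 3.3 Decoupling

We use the following case of [16, Theorem 1]. Let $\zeta_1,\dots,\zeta_r$ be jointly Gaussian vectors, each of them standard, whose joint covariance is at most $pI$. Then, for nonnegative functions $f_i$,

$$
\mathbb E\prod_i f_i(\zeta_i)\le\prod_i\big(\mathbb Ef_i(\zeta_i)^p\big)^{1/p}. \tag{8}
$$

### 3.4 Erasing one row of the signal

The next lemma is a standard likelihood-ratio moment computation.

**Lemma 1.** *Fix a vector $w$. Let $\mathbb Q$ be the law of $(g_k)_k$. Let $\mathbb P$ be the law of $(g_k+\sqrt{\gamma_k}\,e_kw)_k$, where the $e_k$ are independent uniform signs. For every event $\mathcal E$ and integer $p\ge2$,*

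$$
\mathbb P[\mathcal E]\le\mathbb Q[\mathcal E]^{1-1/p}\exp\Big(\tfrac{p^3}{8}\|w\|^4\sum_k\gamma_k^2\Big).
$$

*Proof.* The $p$-th moment of $d\mathbb P/d\mathbb Q$ under $\mathbb Q$ is

$$
\prod_k\mathbb E\exp\Big(\gamma_k\|w\|^2\sum_{i<l\le p}e^{(i)}e^{(l)}\Big),
$$

where the $e^{(i)}$ are independent signs. The inner sum is centered and bounded by $p^2/2$. Hoeffding's lemma bounds the product by $\exp(p^4\|w\|^4\sum_k\gamma_k^2/8)$, and Hölder's inequality concludes. ∎

## 4 General results on the decision metric

### 4.1 Framework

Subtracting a term common to all candidates does not change any decision. We therefore study

$$
\Delta_j(T):=\Lambda_j(T)-cU\sqrt{1-|T|/m}.
$$

For every $j\in[n]$, write $(I-P_{S\setminus\{j\}})\phi_j=b_j\nu_j$ with $\|\nu_j\|=1$ and $b_j>0$. Define

$$
W_j(T):=\|P_Ta_j\|^2-|T|,\qquad \xi(\nu):=\sum_ku_k\big(|\langle\nu,g_k\rangle|-c\big),\qquad \Xi_j:=\xi(\nu_j)-\kappa W_j(S\setminus\{j\}).
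$$

By Section 3.1, the following event $\mathcal G$ holds w.o.p.:

$$
\|\Phi_S^{\mathrm T}\Phi_S-I\|\le 10\sqrt{s/m},\qquad \Big|\frac{\|a_j\|^2}{m}-1\Big|\le\frac1{\sqrt s},\qquad \|P_{S\setminus\{j\}}a_j\|^2\le2s\quad(j\in[n]).
$$

On $\mathcal G$, for $T\subseteq S\setminus\{j\}$, we have $m\|P_T\phi_j\|^2-|T|=W_j(T)+O(\sqrt s)$. Linearizing the square root and using $|\kappa|\sqrt s\le V$ gives

$$
cU\Big(\|(I-P_T)\phi_j\|-\sqrt{1-|T|/m}\Big)=-\kappa W_j(T)+O\Big(V+V\frac{\sqrt s\,|W_j(T)|}{m}\Big). \tag{9}
$$

The error is $O(V)=o(\Omega)$ whenever $|W_j(T)|=O(\sqrt s\,L)$.

On $\mathcal G$ we also have $1-b_j=O(s/m)$. Since $\xi(\nu_j)$ is centered and $\|u\|$-Lipschitz in the noise,

$$
b_j\,\xi(\nu_j)=\xi(\nu_j)+o(\Omega)\quad\text{w.o.p.} \tag{10}
$$

The *oracle path* $\emptyset=T_0\subset\dots\subset T_s=S$ is the one followed when the algorithm may only select indices in $S$. It is a function of $\Phi_S$ and $(P_S\tilde y_k)_k$. SOMP-NS succeeds if the best correct atom strictly beats all incorrect atoms at every $T_t$ with $t<s$. It fails if the reverse strict inequality holds at one of these sets.

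### 4.2 Incorrect atoms

The oracle path depends on the noise, and a union bound over the $2^s$ subsets of $S$ would be too costly. Step 2 below shares that cost among independent copies of the atom.

**Lemma 2.** *Assume $\bar A=O(\Omega)$ and let $j\notin S$. Then $(W_j(T_t))_t$ is a chi-square walk independent of $\xi(\nu_j)$. Moreover, w.o.p.,*

$$
\Delta_j(T_t)=\xi(\nu_j)-\kappa W_j(T_t)+o(\Omega)\qquad(0\le t\le s), \tag{11}
$$

$$
\kappa W_j(T_t)=\kappa W_j(S)+o(\Omega)\qquad(s-s/L\le t\le s). \tag{12}
$$

*Proof.* Given $\Phi_S$, the noise and $\nu_j$, the path is fixed and $P_Sa_j$ is standard Gaussian in the span of $\Phi_S$. This proves the first claim. Inequality (4) then yields (12), and also $\max_t|W_j(T_t)|\le\sqrt s\,L$ w.o.p.

To prove (11), fix $t$. For deterministic $T\subseteq S$ and a unit vector $\phi$, let

$$
F(T,\phi):=\sum_ku_k\,\mathbb E_G\Big|\langle(P_S-P_T)\phi,\tilde y_k\rangle+\|(I-P_S)\phi\|\,G\Big| .
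$$

Let $\bar F(T,\phi)$ be its expectation over the noise.

*Step 1: noise orthogonal to the correct atoms.* Put $\beta_k:=\langle(P_S-P_{T_t})\phi_j,\tilde y_k\rangle$ and $\zeta_k:=\langle\nu_j,g_k\rangle$. Then $\Lambda_j(T_t)=\sum_ku_k|\beta_k+b_j\zeta_k|$.

The sum $\sum_ku_k^2\beta_k^2$ is a quadratic form in $\phi_j$. Its matrix is independent of $\phi_j$ and has trace at most $\sum_ku_k^2\|P_S\tilde y_k\|^2$. Convexity gives

$$
\mathbb E\exp\Big(\sum_k\frac{u_k^2\|P_Sg_k\|^2}{4\|u\|^2}\Big)\le2^{s/2},
$$

so $\sum_ku_k^2\|P_Sg_k\|^2\le4s\|u\|^2$ w.o.p. On $\mathcal G$ we have $\|\Phi_S\omega_k\|^2\le2s$. The trace is therefore at most $9s\|u\|^2$ w.o.p., and (5) gives $\sum_ku_k^2\beta_k^2\le9\eta\|u\|^2$ w.o.p.

Given $\Phi$ and $(P_Sg_k)_k$, the $\beta_k$ are fixed and the $\zeta_k$ are independent standard normal variables. The difference $|\beta_k+b_j\zeta_k|-b_j|\zeta_k|$ is bounded in modulus by $|\beta_k|$. By Hoeffding's inequality,

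$$
\Lambda_j(T_t)=F(T_t,\phi_j)+b_j\xi(\nu_j)+o(\|u\|\sqrt L)\quad\text{w.o.p.}
$$

*Step 2: noise in the span of the correct atoms.* We show that $F(T_t,\phi_j)=\bar F(T_t,\phi_j)+o(\|u\|\sqrt L)$ w.o.p. This is trivial for $t=s$, so let $r:=s-t\ge1$ and condition on $\Phi_S$. For each deterministic $T\subset S$ of size $t$, define the function of the noise

$$
p_T:=\mathbb P_\phi\big[(F-\bar F)(T,\phi)>\delta\|u\|\sqrt L\big].
$$

If $\phi^1,\dots,\phi^r$ are independent uniform unit vectors, then

$$
\mathbb E\,p_T^{\,r}\le\mathbb P\Big[\sum_{i\le r}(F-\bar F)(T,\phi^i)>r\delta\|u\|\sqrt L\Big].
$$

Let $M$ be the matrix with columns $(P_S-P_T)\phi^i$. Given the $\phi^i$, the last sum is centered and is $\|u\|\sqrt r\,\|M\|$-Lipschitz in the noise.

For unit vectors $x,x'$, the variable $\langle x,Mx'\rangle$ is subgaussian with variance proxy $1/m$. Taking $\frac14$-nets of the unit spheres of $\mathbb R^r$ and of the $r$-dimensional range of $P_S-P_T$ gives $\mathbb P[\|M\|^2>\eta]\le81^re^{-m\eta/8}$. Since $m\eta\ge rL/\eta$,

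$$
\big(\mathbb E\,p_T^{\,r}\big)^{1/r}\le e^{-\delta^2L/(2\eta)}+81e^{-L/(8\eta)}=:p_* .
$$

The path and the noise are independent of $\phi_j$. The probability of an upward deviation at $T_t$ is therefore

$$
\mathbb E\,p_{T_t}\le\Big(\sum_{|T|=t}\mathbb E\,p_T^{\,r}\Big)^{1/r}\le\binom sr^{1/r}p_*\le s\,p_* .
$$

This is $O(n^{-C})$ for every $C$. Downward deviations are handled in the same way.

*Step 3: the mean.* With $v:=(I-P_{T_t})\phi_j$,

$$
\bar F(T_t,\phi_j)=cU\|v\|+\|v\|\sum_ku_k\,h\Big(\sqrt{\gamma_k}\,\frac{\langle v,\Phi_S\omega_k\rangle}{\|v\|}\Big).
$$

On $\mathcal G$, (6) bounds the last term in modulus by $\sum_k|u_k|\gamma_k\langle v,\Phi_S\omega_k\rangle^2$. This is a quadratic form in $\phi_j$ whose matrix is independent of $\phi_j$ and has trace at most $2s\bar A$. By (5) it is at most $2\eta\bar A=o(\Omega)$ w.o.p.

Combining the three steps with (9) and (10) proves (11). ∎

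### 4.3 Correct atoms

For the correct atoms, averaging over those not yet selected makes a union bound affordable.

**Lemma 3.** *For regular weights, w.h.p., every $T\subsetneq S$ satisfies*

$$
\max_{j\in S\setminus T}\Delta_j(T)\ge A-V\sqrt{2\log(es/r)}-o(\Omega),\qquad r:=s-|T| .
$$

*Proof.* Fix $T$ and let $J:=S\setminus T$. For $j\in J$, put

$$
v_j:=(I-P_T)\phi_j,\qquad\theta_{jk}:=\sqrt{\gamma_k}\,\frac{\langle v_j,\Phi_S\omega_k\rangle}{\|v_j\|},\qquad\zeta_{jk}:=\frac{\langle v_j,g_k\rangle}{\|v_j\|}.
$$

Then

$$
\Lambda_j(T)=\|v_j\|\sum_ku_k|\theta_{jk}+\zeta_{jk}|=cU\|v_j\|+\|v_j\|\sum_ku_kh(\theta_{jk})+Z_j, \tag{13}
$$

where $Z_j$ is centered given the dictionary. We average (13) over $j\in J$.

*First term.* The $W_j(T)$, $j\in J$, are independent centered chi-square variables, and $\mathbb Ee^{|W_j(T)|/(4\sqrt s)}\le3$. Hence $\sum_{J}|W_j(T)|\le8r\sqrt s\,L$, except with probability at most $(3n^{-2})^r$. By a union bound, this holds w.h.p. for all $T$. The average of the error in (9) is then $o(\Omega)$.

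*Second term.* The Gram matrix $\Sigma$ of $(v_j)_{j\in J}$ is a Schur complement of $\Phi_S^{\mathrm T}\Phi_S$. On $\mathcal G$ we thus have $\|\Sigma-I\|=o(1)$, uniformly in $T$. Since $(\langle v_j,\Phi_S\omega_k\rangle)_{j\in J}=\Sigma\,(\omega_k)_J$, the Cauchy–Schwarz inequality gives

$$
\frac1r\sum_{j\in J}|\theta_{jk}^2-\gamma_k|=o(\gamma_k),
$$

uniformly in $k$ and $T$. By (6), the second term averages to $A+o(\bar A)$.

*Fluctuations.* Let $x:=\sqrt{2\log(es/r)}+\delta\sqrt L$. On $\mathcal G$, the vectors $(\zeta_{jk})_{j\in J}$ are independent over $k$ and have covariance at most $(1+o(1))I$. Regularity gives $x\|u\|_\infty/V\to0$. By (8) and (7),

$$
\mathbb E_g\exp\Big(-\frac xV\sum_{J}Z_j\Big)\le\exp\Big((1+o(1))\frac{rx^2N^2}{2V^2}\Big)\quad\text{on }\mathcal G .
$$

Since $x\kappa/V=O(\sqrt{L/s})\to0$, we also have

$$
\mathbb E\exp\Big(\frac{x\kappa}{V}\sum_JW_j(T)\Big)\le\exp\Big((1+o(1))\frac{rx^2B^2}{2V^2}\Big).
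$$

Markov's inequality yields

$$
\mathbb P\Big[\mathcal G,\ \sum_J\big(Z_j-\kappa W_j(T)\big)\le-rxV\Big]\le e^{-(1-o(1))rx^2/2}\le(es/r)^{-r}n^{-r\delta^2/3}.
$$

There are at most $(es/r)^r$ sets $J$ of size $r$, so these probabilities sum to $o(1)$. The maximum over $J$ is at least the average, which proves the lemma. ∎

**Lemma 4.** *Assume $\bar A=O(\Omega)$. For $j\in S$, let $\hat\xi_j:=\sum_ku_k(|\langle\nu_j,\tilde y_k\rangle|-c)$. Then w.o.p.*

$$
\hat\xi_j=A+\xi(\nu_j)+o(\Omega),\qquad\Delta_j(S\setminus\{j\})=A+\Xi_j+o(\Omega).
$$

*Proof.* We have $\langle\nu_j,\tilde y_k\rangle=\pm b_j\sqrt{\gamma_k}+\langle\nu_j,g_k\rangle$. Given the dictionary, $\hat\xi_j-\xi(\nu_j)$ is a sum of independent terms bounded by $|u_k|\sqrt{\gamma_{\max}}$. On $\mathcal G$ its mean is $\sum_ku_kh(b_j\sqrt{\gamma_k})=A+o(\bar A)$. Hoeffding's inequality gives the first claim.

The second follows from $\Lambda_j(S\setminus\{j\})=cUb_j+b_j\hat\xi_j$, together with (4), (9) and (10). ∎

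### 4.4 Extreme values

For $s-s/L\le d\le s$, let $\Xi^{(d)}:=\sum_ku_k(|G_k|-c)-\kappa W_d$, where $W$ is an independent chi-square walk. The variable $\Xi_j$ has the law of $\Xi^{(s-1)}$ if $j\in S$, and that of $\Xi^{(s)}$ otherwise.

**Lemma 5.** *Let the weights be regular or nonnegative. There is a function $z$ such that, for fixed $\delta\in(0,1)$ and $R\to\infty$ with $R\le n$,*

$$
R\,\mathbb P\big[\Xi^{(d)}>z(R)+\delta V\sqrt L\big]\to0,\qquad R\,\mathbb P\big[\Xi^{(d)}>z(R)-\delta V\sqrt L\big]\to\infty .
$$

*For $1\le R'\le R\le n$ it satisfies*

$$
z(R)-z(R')\ge(1-o(1))\,V\big(\sqrt{2\log R}-\sqrt{2\log R'}\big).
$$

*For regular weights, $z(R)=(1+o(1))V\sqrt{2\log R}$, and the same statements hold for $-\Xi^{(d)}$.*

*Proof.* Let $\Psi(\lambda):=\log\mathbb E\exp(\lambda\Xi^{(d)}/V)$. Uniformly for $|\lambda|\le2\sqrt L$,

$$
V^2\Psi''(\lambda)=\sum_ku_k^2\,\mathsf v(\lambda u_k/V)+(1+o(1))B^2 .
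$$

For regular weights, $\Psi''=1+o(1)$ on this interval. For nonnegative weights, Section 3.2 gives $1-o(1)\le\Psi''\le3$ on $[0,2\sqrt L]$.

Set $\mathcal I(\lambda):=\lambda\Psi'(\lambda)-\Psi(\lambda)=\int_0^\lambda x\Psi''(x)\,dx$. Define $\lambda_R\ge0$ by $\mathcal I(\lambda_R)=\log R$, and put $z(R):=V\Psi'(\lambda_R)$. Then

$$
\sqrt{\tfrac23\log R}\le\lambda_R\le(1+o(1))\sqrt{2\log R},\qquad\frac{dz}{d\log R}=\frac{V}{\lambda_R}.
$$

Integration gives the bound on the increments of $z$. Its value in the regular case follows from $\Psi''=1+o(1)$. The first limit is Chernoff's bound at $\lambda_R$.

For the second limit, tilt the law of $\Xi^{(d)}/V$ by $\lambda:=(1-\delta/10)\lambda_R$. The tilted mean is at least $z(R)/V-0.6\,\delta\sqrt L$. By Chebyshev's inequality, the tilted law puts mass at least $2/3$ within distance 3 of its mean. The probability of interest is thus at least $\frac23e^{-\mathcal I(\lambda)-3\lambda}$. Finally, $\log R-\mathcal I(\lambda)\ge(1-o(1))(\lambda_R^2-\lambda^2)/2\gg\lambda$. ∎

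All the atoms see the same noise. The next lemma shows that this dependence does not prevent extreme values from occurring.

**Lemma 6.** *Fix $T\subseteq S$ of size $d\ge s-s/L$ and $\mathcal C\subseteq[n]\setminus T$. Let $\nu'_j$ be the direction of $(I-P_T)a_j$. Let $\mathcal B$ be an interval such that $p_0:=\mathbb P[\Xi^{(d)}\in\mathcal B]$ satisfies $|\mathcal C|\,p_0\to\infty$. Then w.h.p. $\xi(\nu_j')-\kappa W_j(T)\in\mathcal B$ for some $j\in\mathcal C$.*

*Proof.* Given $\Phi_T$, the variables $W_j(T)$ and $\nu'_j$, $j\in\mathcal C$, are all independent. Each of the events considered has probability $p_0$.

For $i\ne j$, condition also on $\nu_i',\nu_j'$, and put $\rho:=\langle\nu_i',\nu_j'\rangle$. Apply (8) with $p=1+|\rho|$ to the vectors $(\langle\nu_i',g_k\rangle)_k$ and $(\langle\nu_j',g_k\rangle)_k$, and to the $[0,1]$-valued function

$$
f(\zeta):=\mathbb P\Big[\sum_ku_k(|\zeta_k|-c)-\kappa W_d\in\mathcal B\Big].
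$$

Both events occur with conditional probability at most $p_0^{2/(1+|\rho|)}$. Since $p_0\ge1/n$, this is at most $p_0^2e^{2|\rho|L}$.

The variable $\rho$ is subgaussian with variance proxy $1/(m-d)$, and $m\gg L^2$. Hence $\mathbb Ee^{2|\rho|L}\to1$, and the second moment method concludes. ∎

## 5 Recovery threshold

### 5.1 Any number of measurement vectors

**Theorem 1.** *Assume (2), with arbitrary signs and arbitrary $K$.*

*(a) If the weights are regular and $D\ge(1+\epsilon)(\sqrt{2\log n}+\sqrt{2\log s})$, then SOMP-NS succeeds w.h.p.*

*(b) If the weights are regular or nonnegative and $D\le(1-\epsilon)(\sqrt{2\log n}-\sqrt{2\log s})$, then SOMP-NS fails w.h.p.*

*Proof.* (a) For $j\notin S$, the process $\xi(\nu_j)-\kappa W_j(T_t)$ is a martingale in $t$, by Lemma 2. The proof of Lemma 5 shows that $\Psi(\sqrt{2L})=(1+o(1))L$. Doob's inequality gives

$$
\mathbb P\Big[\max_t\big(\xi(\nu_j)-\kappa W_j(T_t)\big)\ge(1+\delta)V\sqrt{2L}\Big]\le n^{-1-2\delta+o(1)}.
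$$

By (11), w.h.p. every incorrect atom satisfies $\Delta_j(T_t)\le V\sqrt{2L}+o(\Omega)$ at every iteration. By Lemma 3, the best correct atom always reaches $A-V\sqrt{2\log s}-o(\Omega)$. The hypothesis makes the difference at least a constant multiple of $\Omega$.

(b) Consider the last iteration of the oracle path, and let $z$ correspond to $d=s-1$. By Lemmas 4 and 5 and a union bound over $S$, w.h.p. the remaining correct atom satisfies

$$
\Delta_j(T_{s-1})\le A+z(s)+o(\Omega).
$$

Since $\mathbb P[|G^2-1|\le1]\ge\frac12$, we have $\mathbb P[\Xi^{(s)}>x-|\kappa|]\ge\frac12\mathbb P[\Xi^{(s-1)}>x]$ for all $x$. Apply Lemma 5, then Lemma 6 with $T=S$ and $\mathcal C=[n]\setminus S$, then (11) and (12). W.h.p. some incorrect atom satisfies

$$
\Delta_j(T_{s-1})\ge z(n-s)-o(\Omega).
$$

By Lemma 5, the hypothesis and $s\le n^\alpha$, the difference $z(n-s)-z(s)-A$ is at least a constant multiple of $\Omega$. ∎

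### 5.2 The matching converse

Part (b) allows for the possibility that the last correct atom is a lucky one. To close the gap, we show that the greedy rule leaves a very unlucky atom for the final iterations.

**Theorem 2 (Sharp threshold).** *Assume (2), independent signs, regular weights and $\sum_k\gamma_k^2=O(\log n)$. If*

$$
D\le(1-\epsilon)\big(\sqrt{2\log n}+\sqrt{2\log s}\big),
$$

*then SOMP-NS fails w.h.p.*

*Proof.* By the Cauchy–Schwarz inequality, $|A|=O(N\sqrt L)$, so $\Omega=O(V\sqrt L)$. Passing to subsequences, assume that $D/\sqrt L$ and $(\log s)/L$ converge. If either limit is nonpositive, Theorem 1(b) applies with a smaller margin. Otherwise, for a constant $c_1>0$,

$$
\log s\ge c_1L,\qquad N\ge c_1V,\qquad V-B=\frac{N^2}{V+B}\ge\frac{c_1^2}{2}V . \tag{14}
$$

*Step 1: an unlucky correct atom exists.* Fix $\mathcal C\subset S$ of size $\lfloor s/L\rfloor$. Apply Lemma 5 to the lower tail, and Lemma 6 with $T=S\setminus\mathcal C$. W.h.p. some $j\in\mathcal C$ satisfies

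$$
\xi(\nu_j')-\kappa W_j(T)\le-V\sqrt{2\log s}+o(\Omega).
$$

For every $j\in\mathcal C$, the left side equals $\Xi_j+o(\Omega)$ w.o.p., for two reasons.

- The difference $W_j(S\setminus\{j\})-W_j(T)$ is a centered chi-square variable with fewer than $s/L$ degrees of freedom, so (4) applies.
- Given the dictionary, $\xi(\nu_j)-\xi(\nu_j')$ is a sum of independent centered terms dominated by $|u_k\langle\nu_j-\nu_j',g_k\rangle|$. It is subgaussian with variance proxy $O(\|u\|^2\|\nu_j-\nu_j'\|^2)$, which is $o(V^2)$ on $\mathcal G$.

Thus w.h.p. there is $j^*\in S$ with

$$
\Xi_{j^*}\le-V\sqrt{2\log s}+o(\Omega). \tag{15}
$$

*Step 2: the metric of a correct atom before its selection.* For $j\in S$, let $(T^j_t)_{t<s}$ be the path followed when only indices in $S\setminus\{j\}$ may be selected. As long as $j\notin T_t$, we have $T_t=T_t^j$.

Let $\mathbb Q_j$ be the model in which the coefficients of atom $j$ are set to zero. Under $\mathbb Q_j$, atom $j$ is incorrect, $T^j$ is the oracle path, and $\hat\xi_j=\xi(\nu_j)$. Lemma 2 shows that, w.o.p. under $\mathbb Q_j$,

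$$
\begin{aligned}
\Delta_j(T_t^j)&=\hat\xi_j-\kappa W_j(T_t^j)+o(\Omega)&&(t<s),\\
Y_{j,t}&:=\kappa\big(W_j(S\setminus\{j\})-W_j(T_t^j)\big)=o(\Omega)&&(s-s/L\le t<s).
\end{aligned} \tag{16}
$$

These events depend only on $(a_i)_i$ and $(\tilde y_k)_k$. Condition on the $a_i$ and on the signs of the other atoms. Apply Lemma 1 with $w=\phi_j$ and $p=2$, then average using Jensen's inequality. The exponential factor is $n^{O(1)}$, so (16) also holds w.o.p. in the true model. With Lemma 4, w.o.p.,

$$
\Delta_j(T_t)=A+\Xi_j+Y_{j,t}+o(\Omega)\qquad\text{whenever }j\in S\setminus T_t . \tag{17}
$$

*Step 3: the metric cannot have been much higher earlier.* Under $\mathbb Q_j$, the process $Y_{j,t}$, read backwards in time, is $\kappa$ times a chi-square walk. By Doob's inequality and $B\le V$, the event

$$
\mathcal E_j:=\Big\{\max_tY_{j,t}>B\sqrt{2\log s}+\delta V\sqrt L\Big\}
$$

has $\mathbb Q_j$-probability at most $s^{-1}n^{-\delta^2/3}$.

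This event depends on the measurements only through $(P_{S\setminus\{j\}}\tilde y_k)_k$. We may therefore apply Lemma 1 as in Step 2, but with $w=P_{S\setminus\{j\}}\phi_j$. On $\mathcal G$ we have $\|w\|=o(1)$. For every fixed $p$,

$$
\mathbb P[\mathcal E_j\cap\mathcal G]\le\big(s^{-1}n^{-\delta^2/3}\big)^{1-1/p}\,n^{o(1)} .
$$

For large $p$ this is $o(1/s)$. Hence w.h.p. none of the events $\mathcal E_j$ occurs.

*Step 4: conclusion.* Let $t$ be the iteration at which the oracle path selects $j^*$. By (15), (17) and Step 3,

$$
\max_{j\in S\setminus T_t}\Delta_j(T_t)=\Delta_{j^*}(T_t)\le A-(V-B)\sqrt{2\log s}+o(\Omega).
$$

If $s-t\ge s/L$, Lemma 3 bounds the left side below by $A-o(\Omega)$, which contradicts (14). Hence $t>s-s/L$. Then $Y_{j^*,t}=o(\Omega)$ by (16), and

$$
\max_{j\in S\setminus T_t}\Delta_j(T_t)\le A-V\sqrt{2\log s}+o(\Omega).
$$

By Lemmas 2, 5 and 6, w.h.p. some incorrect atom has $\Delta_j\ge V\sqrt{2\log n}-o(\Omega)$ at all iterations beyond $s-s/L$. Under the hypothesis on $D$, this atom wins at iteration $t$. ∎

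The scale $\sum_k\gamma_k^2\asymp\log n$ in Theorem 2 is the natural one, as no method works below it.

**Proposition 1.** *For independent signs and a uniformly random support, every estimator recovers $S$ with probability at most $e^{\sum_k\gamma_k^2}/\sqrt{n-s+1}$.*

*Proof.* Reveal $s-1$ randomly chosen elements of $S$ and their signs. The last element is uniform among $R=n-s+1$ indices. Given the dictionary and the revealed data, Lemma 1 with $p=2$ bounds the success probability of an estimator $\hat\jmath$ by

$$
\frac{e^{\sum_k\gamma_k^2}}{R}\sum_j\sqrt{\mathbb Q[\hat\jmath=j]}\le\frac{e^{\sum_k\gamma_k^2}}{\sqrt R}.\qquad∎
$$

## 6 Optimal weights and the SNR wall

### 6.1 Optimal weights

Let $\bar\gamma$ be the mean of the $\gamma_k$, and define

$$
K_0:=(\pi-2)\frac{m^2}{s},\qquad C_*:=4(\pi-2)\big(\sqrt{\log n}+\sqrt{\log s}\big)^2,\qquad\ell:=\frac{K\bar\gamma}{K+K_0}.
$$

Let $\ell_+$ be the unique solution of $K_0\ell_+=\sum_k(\gamma_k-\ell_+)_+$.

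**Theorem 3.** *Over real weights, $D$ is maximized by*

$$
q_k=\frac{\gamma_k-\ell}{\sigma_k},\qquad\text{with}\qquad2(\pi-2)D^2=C_\pm:=\sum_k(\gamma_k-\bar\gamma)^2+\frac{KK_0}{K+K_0}\,\bar\gamma^2. \tag{18}
$$

*Over nonnegative weights, it is maximized by*

$$
q_k=\frac{(\gamma_k-\ell_+)_+}{\sigma_k},\qquad\text{with}\qquad2(\pi-2)D^2=C_+:=\sum_k\gamma_k(\gamma_k-\ell_+)_+ . \tag{19}
$$

*Assume moreover (2), independent signs and $\sum_k\gamma_k^2=O(\log n)$. If $C_\pm\ge(1+\epsilon)C_*$, the weights (18) succeed w.h.p. If $C_\pm\le(1-\epsilon)C_*$, every regular choice of weights fails w.h.p. The same holds for $C_+$, the weights (19) and regular nonnegative weights.*

*Proof.* Introduce the inner product $\langle u,u'\rangle_*:=\langle u,u'\rangle+UU'/K_0$, where $U'=\sum_ku'_k$. Then

$$
V^2=(1-c^2)\|u\|_*^2,\qquad\sqrt{2(\pi-2)}\,D=\frac{\langle u,\gamma\rangle}{\|u\|_*}.
$$

For $u'_k=\gamma_k-\ell$ we have $U'=K_0\ell$, so $\langle u,\gamma\rangle=\langle u,u'\rangle_*$ for every $u$. For $u'_k=(\gamma_k-\ell_+)_+$ we have $U'=K_0\ell_+$, so $\langle u,\gamma\rangle\le\langle u,u'\rangle_*$ for every $u\ge0$, with equality at $u=u'$.

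In both cases, the Cauchy–Schwarz inequality shows that $u'$ is optimal, with $2(\pi-2)D^2=\|u'\|_*^2=\langle u',\gamma\rangle$. This gives (18) and (19).

If this value exceeds $C_*$, then $V\ge\sqrt L$, while $\|u'\|_\infty\le\gamma_{\max}\to0$. The optimal weights are then regular and Theorem 1(a) applies. The failure statements follow from Theorem 2. ∎

The number $K_0$ separates two behaviors.

- For $K\ll K_0$, we have $\|u\|_*\sim\|u\|$, so the rule $q_k\propto\sigma_k^{-3}$ is asymptotically optimal. The rule $q_k\propto\sigma_k^{-2}$ replaces $\sum_k\gamma_k^2$ by $(\sum_k\gamma_k^{3/2})^2/\sum_k\gamma_k$, which is smaller unless the noise levels are equal. This does not conflict with the weights found by simulation in [1], which concern $K=2$.
- The optimal weight of sensor $k$ is negative exactly when $\gamma_k<\bar\gamma K/(K+K_0)$. As $K/K_0$ grows, every sensor whose SNR is below average is eventually subtracted.

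### 6.2 The wall and its removal

Define

$$
\gamma^{\pm}:=\frac{2\sqrt s}{m}\big(\sqrt{\log n}\pm\sqrt{\log s}\big).
$$

The ratio $\gamma^+/\gamma^-$ is bounded under (2). It tends to 1 when $s=n^{o(1)}$.

**Theorem 4.** *Assume (2), with arbitrary signs.*

*(a) If $\gamma_{\max}\le(1-\epsilon)\gamma^-$, then SOMP-NS fails w.h.p. for every $K$ and every choice of nonnegative weights.*

*(b) If $\bar\gamma\ge(1+\epsilon)\gamma^+$ and $K\gg K_0$, then the nonnegative weights $q_k=1/\sigma_k$ succeed w.h.p.*

*(c) However small the $\gamma_k$ are, the weights $q_k=(\gamma_k-\bar\gamma)/\sigma_k$ succeed w.h.p. provided that*

$$
\sum_k(\gamma_k-\bar\gamma)^2\ge\max\Big\{(1+\epsilon)C_*,\ \epsilon\sum_k\gamma_k^2\Big\}.
$$

*Proof.* (a) For $u\ge0$,

$$
D\le\frac AB\le\frac{m\gamma_{\max}}{\sqrt{2s}}\le(1-\epsilon)\big(\sqrt{2\log n}-\sqrt{2\log s}\big).
$$

Theorem 1(b) applies.

(b) Here $u_k=1$. These weights are regular because $K\gg K_0\gg L$. Moreover $D=(1-o(1))\,m\bar\gamma/\sqrt{2s}$, so Theorem 1(a) applies.

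(c) Here $U=0$ and $\langle u,\gamma\rangle=\|u\|^2$, so $2(\pi-2)D^2=\|u\|^2\ge(1+\epsilon)C_*$. We have $\|u\|_\infty\to0$, $V\ge\sqrt L$ and $\bar A\le\|u\|\,\|\gamma\|=O(A)$. The weights are thus regular, and Theorem 1(a) applies. ∎

As an example, let half of the sensors have noise level $\sigma$ and the others $2\sigma$. Suppose that $\gamma:=\mu_X^2/\sigma^2\le(1-\epsilon)\gamma^-$. No nonnegative weighting works, for any $K$. The weights $2$ and $-1$ on the two groups work as soon as

$$
K\ge(1+\epsilon)\,\frac{64\,C_*}{9\gamma^2}.
$$

By Proposition 1, no estimator improves on this by more than a constant factor when the signs are independent.

The disparity between the sensors is essential. If all the $\gamma_k$ equal the same value $\gamma\le(1-\epsilon)\gamma^-$, then $D\le m\gamma/\sqrt{2s}$ for all real weights, so every regular weighting fails. Deliberately adding noise to half of the measurement vectors produces the example above, in which SOMP-NS succeeds.

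## 7 Future work

Theorem 2 assumes independent signs and $\sum_k\gamma_k^2=O(\log n)$. Without these assumptions, the two bounds of Theorem 1 match only when $s=n^{o(1)}$. For $s$ polynomial in $n$ and unrestricted $K$, we expect the wall to lie at $\gamma^+$, but we have only placed it between $\gamma^-$ and $\gamma^+$.

The results are asymptotic, and their accuracy at moderate dimensions has not been tested numerically. Coefficients of unequal moduli also remain to be treated.

## 8 Conclusion

The restriction of SOMP-NS to nonnegative weights can decide whether the support is recovered. On a random dictionary at low SNR, performance is governed by the ratio (1). One term of its denominator comes from the unequal lengths of the projected atoms. With nonnegative weights that term cannot be averaged out, and it creates an SNR wall. When the noise levels differ, negative weights cancel it, and the support is recovered from an order-optimal number of measurement vectors.

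## References

[1] J.-F. Determe, J. Louveaux, L. Jacques, F. Horlin, "Simultaneous orthogonal matching pursuit with noise stabilization: theoretical analysis," arXiv:1506.05324, 2015.

[2] J.-F. Determe, J. Louveaux, L. Jacques, F. Horlin, "On the noise robustness of simultaneous orthogonal matching pursuit," *IEEE Trans. Signal Process.* 65(4), 2017.

[3] J. A. Tropp, A. C. Gilbert, M. J. Strauss, "Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit," *Signal Process.* 86, 2006.

[4] R. Gribonval, H. Rauhut, K. Schnass, P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.* 14, 2008.

[5] W. Zhang, T. Kim, "Successful recovery performance guarantees of SOMP under the $\ell_2$-norm of noise," arXiv:2108.13855.

[6] J. A. Tropp, A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory* 53, 2007.

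[7] A. K. Fletcher, S. Rangan, "Orthogonal matching pursuit: a Brownian motion analysis," *IEEE Trans. Signal Process.* 60, 2012.

[8] J. M. Kim, O. K. Lee, J. C. Ye, "Compressive MUSIC: a missing link between compressive sensing and array signal processing," arXiv:1004.4398.

[9] C. Butucea, M. Ndaoud, N. A. Stepanova, A. B. Tsybakov, "Variable selection with Hamming loss," *Ann. Statist.* 46, 2018.

[10] R. Tandra, A. Sahai, "SNR walls for signal detection," *IEEE J. Sel. Topics Signal Process.* 2, 2008.

[11] Z. Quan, S. Cui, A. H. Sayed, "Optimal linear cooperation for spectrum sensing in cognitive radio networks," *IEEE J. Sel. Topics Signal Process.* 2, 2008.

[12] D. Hong, F. Yang, J. A. Fessler, L. Balzano, "Optimally weighted PCA for high-dimensional heteroscedastic data," *SIAM J. Math. Data Sci.* 5, 2023.

[13] S. F. Cotter, B. D. Rao, K. Engan, K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.* 53, 2005.

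[14] S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[15] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.* 24, 1953.

[16] W.-K. Chen, N. Dafnis, G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.* 280, 2015.
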